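# The price of avoiding matrix inverses in the alternating direction method of multipliers with a substitution procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** For separable convex programs with $m\ge 3$ blocks, He, Tao and Yuan corrected a sweep of the alternating direction method of multipliers (ADMM) by a Gaussian back substitution, which applies the inverses of the matrices $A_i^TA_i$. Later they replaced it by inverse-free substitutions. We determine what this replacement must cost. We consider problems with a solution within distance $D$ of the starting point, in the metric of the Gaussian back substitution. We allow every deterministic method that accesses the matrices through $t$ forward sweeps, $Q\le mt$ further applications of block inverses or subproblem solvers, and a dimension-independent number of matrix–vector products. Error is measured by the objective error plus $R$ times the constraint violation. We prove that the optimal worst-case error, over all dimensions, is
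$$\Theta\Big(\min\Big\{\sqrt t,\ m^{1/4},\ \sqrt{mt/Q}\Big\}\,\frac{DR}{t}\Big).$$
In this setting, therefore, no inverse-free substitution has an $O(1/t)$ rate uniformly in $m$, while the Gaussian back substitution has one. Two simple substitution algorithms attain the bound.

**Keywords.** Convex programming, Alternating direction method of multipliers, Gaussian back substitution, Iteration complexity, Lower bounds

## 1 Introduction

The subject of this paper is the separable convex program
$$\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax=\sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$
with $m\ge3$. The functions $\theta_i:\Re^{n_i}\to\Re$ are convex, the sets $\mathcal X_i$ are nonempty, closed and convex, and each $A_i\in\Re^{l\times n_i}$ has full column rank. We assume that a solution $x^*$ exists.

For two blocks, a standard tool is the alternating direction method of multipliers (ADMM) [2, 3]. Its direct extension to (1.1) sweeps through the blocks in the order $1,\dots,m$, and it may diverge [1]. He, Tao and Yuan [6] obtained convergence by following each sweep with a Gaussian back substitution. This step applies $(A_i^TA_i)^{-1}$ for $i=m-1,\dots,2$, which can be costly. In [7] they therefore proposed forward and backward substitutions that only combine the vectors $A_ix_i$ and the multiplier. They proved an ergodic $O(1/t)$ rate for both.

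These rates have the same order in $t$, but they measure the initial distance in different metrics. Let $P_i$ be the orthogonal projection onto the range of $A_i$, and start from the origin. The primal distance in the analysis of [6] is
$$\Delta(x^*)=\Big(\sum_{i=2}^m\Big\|P_i\sum_{j=i}^mA_jx_j^*\Big\|^2\Big)^{1/2}.\tag{1.2}$$
For the backward substitution of [7], it is the same expression without the projections, which can be $\sqrt{m-1}$ times larger. Can a better inverse-free substitution recover the guarantee of the Gaussian back substitution? If not, how many inverses are needed?

To our knowledge, existing lower bounds do not address these questions. Woodworth and Srebro [15] treat finite sums with proximal oracles, and Li and Lin [10] deduce an $\Omega(1/t)$ bound for two-block ADMM-type methods. Ouyang and Xu [13] treat first-order methods that multiply by $A$ and $A^T$, and Li and Grigas [11] give block-wise bounds of that kind. None of these bounds separates one correction step from another. Sun and Ye [14] and Xiao, Xiao and Sun [16] analyze particular iterations in terms of condition numbers. In that measure, coordinate descent with Gaussian back substitution is no faster in the worst case than the cyclic method [16]. For linear systems, the related question of whether a sweep should be symmetrized is studied in [8].

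We answer both questions up to absolute constants. Let $\Delta(x^*)\le D$, and measure the error of $x$ by $\theta(x)-\theta(x^*)+R\|Ax-b\|$. Consider deterministic methods that access the matrices through $t$ forward sweeps, $Q\le mt$ extra solves, and a dimension-independent number of products with $A_i$ and $A_i^T$. An extra solve is an application of a block inverse or of a subproblem solver. The correction may be nonlinear and may use the whole history. Theorem 7.1 shows that the optimal worst-case error lies between $1/40$ and $\sqrt2$ times $\Phi\,DR/t$, where
$$\Phi=\Phi(m,t,Q)=\min\Big\{\sqrt t,\ m^{1/4},\ \sqrt{mt/Q}\Big\}\tag{1.3}$$
and the last entry is omitted if $Q=0$. On this class of problems and methods, the theorem has three consequences.

- With $K=DR/\epsilon\ge1$, the Gaussian back substitution reaches accuracy $\epsilon$ in $O(K)$ sweeps. The best inverse-free method needs $\Theta(\min\{K^2,m^{1/4}K\})$ sweeps.
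- Up to $\sqrt m$ inverses per sweep do not improve the order of the error.
- An error of order $DR/t$ for all $m$ and $t$ requires $\Omega(m)$ extra solves per sweep.

We also show that the backward substitution of [7], with a scalar penalty and the best constant step size in $(0,1]$, has worst-case ergodic error of order $\sqrt m\,DR/t$ when $t\ge m$. It can thus be improved by a factor of order $m^{1/4}$ without inverses, and by no more.

Section 2 fixes the notation and the class of methods. Section 3 proves an inequality for an ADMM procedure, and Section 4 uses it to analyze two algorithms. Section 5 describes the geometry of the hard problems, and Section 6 proves the lower bound. Section 7 combines the bounds, and Section 8 concludes.

## 2 Preliminaries

This section specifies how accuracy, problem size and computational cost are measured.

### 2.1 A measure of accuracy

For $R>0$ and $x\in\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_m$, let
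$$\mathrm{err}_R(x)=\theta(x)-\theta(x^*)+R\|Ax-b\|=\max_{\|\mu\|\le R}\big\{\theta(x)-\theta(x^*)-\mu^T(Ax-b)\big\}.\tag{2.1}$$
This is the gap in [7, (6.1)], maximized over the test points $(x^*,\mu)$ with $\|\mu\|\le R$.

If (1.1) has a Lagrange multiplier of norm at most $R/2$, then $\theta(x)-\theta(x^*)\ge-\frac R2\|Ax-b\|$. In that case $\mathrm{err}_R(x)$ bounds both $|\theta(x)-\theta(x^*)|$ and $\frac R2\|Ax-b\|$. All our examples have such a multiplier.

### 2.2 Some notations

We write $\mathcal C(m,D)$ for the class of problems (1.1), of arbitrary dimensions, that have a solution with $\Delta(x^*)\le D$. For $\sigma\ge0$ and $u=(u_2,\dots,u_m)$ with $u_i\in\Re^l$, we define the block upper triangular matrix $U_\sigma$ by
$$(U_\sigma u)_i=\sigma u_i+\sum_{j=i}^mu_j .$$
Expanding the square of the sum gives
$$u^TU_\sigma u=\Big(\sigma+\frac12\Big)\|u\|^2+\frac12\Big\|\sum_{i=2}^mu_i\Big\|^2.\tag{2.2}$$
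Let $P=\mathrm{diag}(P_2,\dots,P_m)$. If $u_i=A_ix_i$, then $\Delta(x)=\|PU_0u\|$.

**Lemma 2.1.** *If $u_i=A_ix_i$ for $i=2,\dots,m$, then*
$$\|U_\sigma u\|^2\le\big((1+2\sigma)^2+m-2\big)\Delta(x)^2 .$$

**Proof.** Write $\Delta=\Delta(x)$, $s_i=\sum_{j\ge i}u_j$ and $s_{m+1}=0$. Since $(I-P_i)s_i=(I-P_i)s_{i+1}$, we have $\|s_i\|^2\le\|P_is_i\|^2+\|s_{i+1}\|^2$. Hence $\|s_i\|\le\Delta$ for every $i\ge2$.

By (2.2) and $Pu=u$,
$$\tfrac12\|u\|^2\le u^TU_0u=u^TPU_0u\le\|u\|\Delta .$$
So $\|u\|\le2\Delta$ and $u^TU_0u\le2\Delta^2$. Therefore
$$\|U_\sigma u\|^2=\sigma^2\|u\|^2+2\sigma u^TU_0u+\sum_{i=2}^m\|s_i\|^2\le(4\sigma^2+4\sigma+m-1)\Delta^2.\qquad\square$$

### 2.3 A class of methods

A method is given $m$, $D$, $R$, the dimensions, the vector $b$, and all $\theta_i$ and $\mathcal X_i$. It learns about the matrices only through the following calls, each addressed to one block $i$.

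- A *product* returns $A_ix$ or $A_i^Tz$.
- A *subproblem call* returns $\arg\min\{\theta_i(x_i)+\frac12\|A_ix_i-z\|_H^2\mid x_i\in\mathcal X_i\}$.
- An *inverse call* returns $(A_i^THA_i)^{-1}x$.

The vectors $x$, $z$ and the symmetric positive definite matrix $H$ are chosen freely at each call. Subproblem calls and inverse calls are both called *solves*.

**Definition 2.2.** A *$(t,Q)$-method* is a deterministic procedure that makes such calls, returns a point $\hat x\in\mathcal X$, and always respects the following limits.

1. Its solves can be divided into at most $t$ sweeps and at most $Q$ extra solves. Within a sweep the block indices increase strictly in time, and each sweep ends before the next begins.
2. It uses at most $M$ products, where $M$ is finite and independent of the problem and its dimensions.

Products and extra solves may occur at any time, including inside a sweep. We define
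$$\mathcal E(m,t,Q)=\inf_{(t,Q)\text{-methods}}\ \sup_{\mathcal C(m,D)}\ \mathrm{err}_R(\hat x).$$

**Remark 2.3.** Running Algorithm 1 or 2 of [7] for $t$ iterations, with constant or computed step sizes, is a $(t,0)$-method. So is the general scheme [7, (4.4)]. Here the penalty matrix and the metric must not use information on the $A_i$ beyond these calls. The Gaussian back substitution uses $m-2$ extra solves per iteration, and a reverse sweep uses at most $m$. The number $M$ may be arbitrarily large in terms of $m$ and $t$. It cannot be allowed to grow with the dimensions, because $n_i$ products reveal $A_i$.

## 3 An ADMM procedure with a proximal term

Both of our algorithms use the same prediction step, which we analyze first.

### 3.1 The procedure

Let $\beta>0$ and $\sigma\ge0$. Given $u^k=(u_2^k,\dots,u_m^k)$ and $\lambda^k$, compute for $i=1,\dots,m$
$$\tilde x_i^k=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-x_i^TA_i^T\lambda^k+\frac\beta2\Big\|\sum_{j<i}A_j\tilde x_j^k+A_ix_i+\sum_{j>i}u_j^k-b\Big\|^2+\frac{\sigma\beta}2\|A_ix_i-u_i^k\|^2\Big\},\tag{3.1a}$$
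where the last term is absent for $i=1$. Then set
$$r^k=A\tilde x^k-b,\qquad\lambda^{k+1}=\lambda^k-\beta r^k.\tag{3.1b}$$
After completing squares, (3.1a) is one sweep of subproblem calls. We write
$$d_i^k=A_i\tilde x_i^k-u_i^k,\qquad u_i^*=A_ix_i^*\quad(i=2,\dots,m),\qquad\hat x^t=\frac1t\sum_{k=0}^{t-1}\tilde x^k .$$

### 3.2 A basic inequality

The next estimate adapts the argument of [7, Theorem 3.3]. It holds however the vectors $u^k$ are chosen.

**Theorem 3.1.** *Let $\lambda^0=0$, let $u^0,\dots,u^{t-1}$ be arbitrary, and apply (3.1). Then*
$$t\cdot\mathrm{err}_R(\hat x^t)\le\frac{R^2}{2\beta}+\beta\sum_{k=0}^{t-1}\psi_k,\qquad\psi_k=(d^k)^TU_\sigma(u^*-u^k)-\Big(\sigma+\frac12\Big)\|d^k\|^2.\tag{3.2}$$

**Proof.** Put $\Sigma^k=\sum_{i\ge2}d_i^k$ and $\tilde\lambda^k=\lambda^k-\beta(r^k-\Sigma^k)$. The optimality conditions of (3.1a) give
$$\theta_1(\tilde x_1^k)-\theta_1(x_1^*)\le(\tilde\lambda^k)^TA_1(\tilde x_1^k-x_1^*)$$
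and, for $i\ge2$,
$$\theta_i(\tilde x_i^k)-\theta_i(x_i^*)\le\big(\tilde\lambda^k-\beta(U_\sigma^Td^k)_i\big)^TA_i(\tilde x_i^k-x_i^*).$$
We add these inequalities and use $A_i(\tilde x_i^k-x_i^*)=d_i^k+u_i^k-u_i^*$ and (2.2). This yields
$$\theta(\tilde x^k)-\theta(x^*)\le(\tilde\lambda^k)^Tr^k-\frac\beta2\|\Sigma^k\|^2+\beta\psi_k .$$
For every $\mu\in\Re^l$, (3.1b) gives the identity
$$(\tilde\lambda^k-\mu)^Tr^k-\frac\beta2\|\Sigma^k\|^2=\frac1{2\beta}\big(\|\lambda^k-\mu\|^2-\|\lambda^{k+1}-\mu\|^2\big)-\frac\beta2\|r^k-\Sigma^k\|^2 .$$
Summing over $k$, we obtain
$$\sum_{k=0}^{t-1}\big(\theta(\tilde x^k)-\theta(x^*)-\mu^Tr^k\big)\le\frac{\|\mu\|^2}{2\beta}+\beta\sum_{k=0}^{t-1}\psi_k .$$
The convexity of $\theta$ and (2.1) now give (3.2). $\square$

## 4 ADMM with two substitution procedures

We now choose $u^k$ in two ways, each of which makes the sum in (3.2) telescope.

### 4.1 ADMM with a delayed Gaussian back substitution

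The first algorithm updates the multiplier after every sweep, but keeps $u^k$ fixed during epochs of $q$ sweeps.

**Algorithm A.** Let $q\ge1$ be an integer and $\sigma=0$. Start with $x_i^0=0$ for $i\ge2$ and $\lambda^0=0$.

Step 1. **ADMM procedure (prediction step).** Execute (3.1) with $u_i^k=A_ix_i^k$.

Step 2. **Delayed substitution (correction step).** If $q$ does not divide $k+1$, set $x^{k+1}=x^k$. Otherwise let $\bar x$ be the average of $\tilde x^{k-q+1},\dots,\tilde x^k$, and compute for $i=m,\dots,2$
$$x_i^{k+1}=\bar x_i-(A_i^TA_i)^{-1}A_i^T\sum_{j>i}A_j(x_j^{k+1}-x_j^k).\tag{4.1}$$

Producing $\hat x^t$ takes $t$ sweeps and $(m-2)(\lceil t/q\rceil-1)$ inverse calls.

**Theorem 4.1.** *On $\mathcal C(m,D)$, Algorithm A with $\beta=R/(D\sqrt q)$ satisfies*
$$\mathrm{err}_R(\hat x^t)\le\sqrt q\,\frac{DR}t\qquad\text{for all }t\ge1 .$$

**Proof.** The vector $v=PU_0(u^*-u^k)$ is constant during an epoch. Since $Pd^k=d^k$,
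$$\psi_k=\tfrac12\|v\|^2-\tfrac12\|v-d^k\|^2 .$$
Let $\bar d$ be the average of $d^k$ over a complete epoch. Multiplying (4.1) by $A_i$ shows that $PU_0(u^{k+1}-u^k)=\bar d$ at the end of this epoch. The next value of $v$ is thus $v^+=v-\bar d$.

By convexity, the sum of $\psi_k$ over a complete epoch is at most $\frac q2(\|v\|^2-\|v^+\|^2)$. The sum over a final incomplete epoch is at most $\frac q2\|v\|^2$. Initially $\|v\|=\Delta(x^*)\le D$, so $\sum_k\psi_k\le qD^2/2$. Substituting this in (3.2) proves the assertion. $\square$

**Remark 4.2.** For $q=1$, Algorithm A is the method of [6] with unit step size. The bound $DR/t$ is then the usual ergodic estimate (compare [5, 7]), and we do not claim it as new. For $q=t$ no substitution is needed, and the error is at most $DR/\sqrt t$ for every $m$.

### 4.2 ADMM with a proximal term and an inverse-free backward substitution

Proximal terms have been combined with back substitution before, for example in [4]. Here we tune the proximal weight to the number of blocks.

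**Algorithm B.** Let $\sigma\ge0$. Start with $u^0=0$ and $\lambda^0=0$.

Step 1. **ADMM procedure (prediction step).** Execute (3.1).

Step 2. **Backward substitution (correction step).** Solve $U_\sigma(u^{k+1}-u^k)=(1+2\sigma)d^k$. That is, compute for $i=m,\dots,2$
$$u_i^{k+1}=u_i^k+\frac1{1+\sigma}\Big((1+2\sigma)d_i^k-\sum_{j>i}(u_j^{k+1}-u_j^k)\Big).$$

**Theorem 4.3.** *Let $\kappa=1+2\sigma+\frac{m-2}{1+2\sigma}$. On $\mathcal C(m,D)$, Algorithm B with $\beta=R/(D\sqrt\kappa)$ satisfies $\mathrm{err}_R(\hat x^t)\le\sqrt\kappa\,DR/t$. In particular, for $\sigma=(\sqrt m-1)/2$,*
$$\mathrm{err}_R(\hat x^t)\le\sqrt2\,m^{1/4}\,\frac{DR}t\qquad\text{for all }t\ge1 .$$

**Proof.** Let $v^k=U_\sigma(u^*-u^k)$. Then $v^{k+1}=v^k-(1+2\sigma)d^k$, and so
$$\psi_k=\frac{\|v^k\|^2-\|v^{k+1}\|^2}{2(1+2\sigma)} .$$
By Lemma 2.1, $\sum_k\psi_k\le\kappa D^2/2$. The first assertion follows from (3.2). If $1+2\sigma=\sqrt m$, then $\kappa\le2\sqrt m$. $\square$

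### 4.3 The case without a proximal term

In our notation, Algorithm 2 of [7] with $H=\beta I$ and a constant step size $\alpha$ consists of (3.1a) with $\sigma=0$, followed by
$$U_0(u^{k+1}-u^k)=\alpha d^k,\qquad\lambda^{k+1}=\lambda^k-\alpha\beta r^k.\tag{4.2}$$
For $\alpha=1$ this is Algorithm B with $\sigma=0$, and Theorem 4.3 gives the bound $\sqrt{m-1}\,DR/t$. The next example shows that no better analysis can reduce this order.

**Proposition 4.4.** *Let $\beta>0$, $\alpha\in(0,1]$ and $t\ge m$. There is a problem in $\mathcal C(m,D)$ on which the iteration (4.2), started from $u^0=0$ and $\lambda^0=0$, satisfies*
$$\mathrm{err}_R(\hat x^t)\ge\frac{\sqrt{m-1}}3\,\frac{DR}t .$$

**Proof.** Take $l=m-1$, $\mathcal X_i=\Re$ and $b=0$. Let $A_1=A_m$ be the first coordinate vector, and let $A_i$ be the $i$-th coordinate vector for $1<i<m$. With $\tau=D/(2(t+m))$ and $\eta=\beta(m-1)\tau$, set
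$$\theta_1(x_1)=-\tfrac R2x_1,\qquad\theta_m(x_m)=-\tfrac R2x_m+\eta|x_m-D|,$$
and $\theta_i=0$ otherwise. The solution is $x^*=(-D,0,\dots,0,D)$, with $\theta(x^*)=0$ and $\Delta(x^*)=D$.

By induction, $\tilde x_i^k=0$ for $1<i<m$, and $u_i^k$, $\lambda^k$, $r^k$ are multiples of the first coordinate vector. We treat them as scalars. With $s_i^k=\sum_{j\ge i}u_j^k$, the first equation of (4.2) reads
$$s_i^{k+1}=(1-\alpha)s_i^k+\alpha s_{i+1}^k\quad(2\le i<m),\qquad s_m^{k+1}=(1-\alpha)s_m^k+\alpha\tilde x_m^k.\tag{4.3}$$
The first subproblem gives $\lambda^k-\beta(\tilde x_1^k+s_2^k)=-R/2$. Whenever $s_2^k+(m-1)\tau\le D$, the last subproblem then gives
$$\tilde x_m^k=s_2^k+(m-1)\tau,\qquad\beta r^k=\lambda^k+R/2+\eta.\tag{4.4}$$

We claim that $s_i^k\le(k+i-2)\tau$ for all $i\ge 2$ and $k<t$. This holds for $k=0$. If it holds for some $k<t$, then (4.4) applies and $\tilde x_m^k\le(k+m-1)\tau\le D/2$. The claim for $k+1$ then follows from (4.3).

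By (4.2) and (4.4), $r^k=(1-\alpha)^kr^0$ for $k<t$, where $r^0\ge R/(2\beta)$. The average residual $\hat r$ is thus at least $R/(2\beta t)$. Consequently
$$\mathrm{err}_R(\hat x^t)=\frac R2\hat r+\eta(D-\hat x_m^t)\ge\frac{R^2}{4\beta t}+\frac{\beta(m-1)D^2}{4(t+m)}\ge\frac{DR}2\sqrt{\frac{m-1}{t(t+m)}} .$$
The assertion follows because $t+m\le2t$. $\square$

## 5 The geometry of the hard problems

Our hard problems are linear systems: $\theta_i=0$ and $\mathcal X_i=\Re^n$. As in classical lower bounds [12, 13], the right-hand side is a telescoping sum of differences of orthonormal vectors, which we call links. We place successive links in earlier and earlier blocks, so that a forward sweep runs against the chain.

If each link occupied one block, then $N$ links would give $\Delta^2$ of order $N$, and the resulting bound would be only $D/t$. We therefore spread a link over $p$ blocks, as the sides of a polygon inscribed in a half circle. Each side is then almost orthogonal to the corresponding partial sum in (1.2), and the link contributes only $O(1/p)$ to $\Delta^2$. Turning a vector at small cost by many small steps is a familiar device in the study of products of projections; see, for example, [9].

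Fix an integer $w\ge1$ and even integers $L,N\ge2$ with $Lw\le m$. Define the groups of blocks
$$I_g=\{(g-1)w+1,\dots,gw\},\qquad g=1,\dots,L .$$
Link $\nu\in\{1,\dots,N\}$ is assigned to the group
$$g(\nu)=L-\big((\nu-1)\bmod L\big).$$
Thus the groups occur in the order $L,L-1,\dots,1,L,L-1,\dots$. We call link $\nu$ *regular* if $1<g(\nu)<L$ and $\nu<N$.

Let $p=\lceil w/2\rceil$. For each $\nu$, let $S_\nu\subseteq I_{g(\nu)}$ be any set with $p$ elements if $\nu$ is regular, and with one element otherwise. Let $e_0,\dots,e_{N-1},f_1,\dots,f_{N-1}$ be orthonormal vectors. Put $e_N=0$ and $h_\nu=e_{\nu-1}-e_\nu$.

If $\nu$ is not regular and $S_\nu=\{i\}$, set $a_{\nu,i}=h_\nu$. If $\nu$ is regular and $S_\nu=\{i_1<\dots<i_p\}$, set
$$c_{\nu,j}=-\frac12\cos\frac{\pi j}p\;h_\nu+\frac1{\sqrt2}\sin\frac{\pi j}p\;f_\nu\quad(0\le j\le p),\qquad a_{\nu,i_j}=c_{\nu,j}-c_{\nu,j-1}.\tag{5.1}$$
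In both cases $\sum_{i\in S_\nu}a_{\nu,i}=h_\nu$. Finally, for $i=1,\dots,m$ let
$$y_i=\sum_{\nu:\,i\in S_\nu}a_{\nu,i},\qquad s_i=\sum_{j\ge i}y_j,\qquad Y_i=\mathrm{span}\{a_{\nu,i}\mid i\in S_\nu\},$$
and let $\bar P_i$ be the orthogonal projection onto $Y_i$. Note that $\sum_iy_i=e_0$.

**Lemma 5.1.** *For every choice of the sets $S_\nu$, the following hold.*

*(a) The distance from $e_0$ to $\mathrm{span}\{a_{\nu,i}\mid\nu<N,\ i\in S_\nu\}$ is at least $1/\sqrt N$.*

*(b) We have $\|s_i\|\le\sqrt2N$ for all $i$, and*
$$\sum_{i=1}^m\|\bar P_is_i\|^2\le B:=2\Big\lceil\frac NL\Big\rceil+\frac{\pi^2N}{4w}.\tag{5.2}$$

**Proof.** (a) The vector $e_0+\dots+e_{N-1}$ is orthogonal to this span. It has norm $\sqrt N$, and its inner product with $e_0$ is $1$.

(b) The points $c_{\nu,j}$ have norm $1/\sqrt2$. Hence each link contributes a vector of norm at most $\sqrt2$ to $s_i$, which proves the first claim.

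Vectors of links $\nu$ and $\nu'$ are orthogonal when $|\nu-\nu'|\ge2$. Consecutive links lie in different groups, so the vectors spanning $Y_i$ are mutually orthogonal. Therefore
$$\sum_{i=1}^m\|\bar P_is_i\|^2=\sum_{\nu=1}^NT_\nu,\qquad T_\nu=\sum_{i\in S_\nu}\frac{(a_{\nu,i}^Ts_i)^2}{\|a_{\nu,i}\|^2}.$$
Only link $\nu$ and its neighbors affect $a_{\nu,i}^Ts_i$. A neighbor $\nu'$ contributes $h_{\nu'}$ to $s_i$ if $g(\nu')>g(\nu)$, and nothing otherwise. Also $h_\nu^Th_{\nu'}=-1$. There are four cases.

(1) If $g(\nu)=L$, then $\nu$ is odd, so $\nu<N$. No neighbor contributes, and $T_\nu=\|h_\nu\|^2=2$. There are $\lceil N/L\rceil$ such links.

(2) If $g(\nu)=1$ and $\nu<N$, both neighbors contribute. Then $h_\nu^Ts_i=2-1-1=0$, and $T_\nu=0$.

(3) If $\nu=N$, then $g(N-1)=g(N)+1$ because $N$ and $L$ are even. Then $h_N^Ts_i=1-1=0$, and $T_N=0$.

(4) If $\nu$ is regular, link $\nu-1$ contributes and link $\nu+1$ does not. Let $i=i_j$ and $a=a_{\nu,i}$. Link $\nu$ itself contributes $\frac12h_\nu-c_{\nu,j-1}$. The vector $h_{\nu-1}+\frac12h_\nu$ is orthogonal to $h_\nu$ and $f_\nu$, hence to $a$. Since $\|c_{\nu,j-1}+a\|=\|c_{\nu,j-1}\|$, we get
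$$a^Ts_i=-a^Tc_{\nu,j-1}=\tfrac12\|a\|^2 .$$
As $\|a\|^2=2\sin^2\frac\pi{2p}$, it follows that
$$T_\nu=\frac p2\sin^2\frac\pi{2p}\le\frac{\pi^2}{8p}\le\frac{\pi^2}{4w}.$$

Adding the four cases gives (5.2). $\square$

## 6 A lower bound for all $(t,Q)$-methods

We fix a $(t,Q)$-method and construct the matrices while it runs. We divide time into rounds and place each link in blocks that were not solved during its round. This idea is taken from Woodworth and Srebro [15]. The additional difficulty here is that products are almost free and may be addressed to every block in every round. We answer them with auxiliary columns that are nearly orthogonal to the chain.

Let $w,L,N,B$ be as in Section 5, and assume
$$N\ge2t+\frac{4Q}{w+1}.\tag{6.1}$$
The method makes at most $C=mt+Q+M$ calls. We set
$$n=C+N+1,\quad l=2N+mn+C,\quad\varepsilon=\frac1{10mN},\quad\delta=\frac\varepsilon{2\sqrt{mn}},\quad\rho=D\sqrt{\frac{0.9}B}.$$
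The method is told that $\theta_i=0$, $\mathcal X_i=\Re^n$ and $b=\rho e_0$, where $e_0\in\Re^l$ is a unit vector.

### 6.1 Answering the calls

For each block $i$ we maintain a subspace $V_i\subseteq\Re^n$ on which $A_i$ is already defined and injective. Let $\hat A_i$ be this map, extended by zero on $V_i^\perp$, and let $\mathcal R_i$ be its range. We also maintain a subspace $Z_i\subseteq\Re^l$. All these subspaces start at $\{0\}$ and only grow.

To *append* a column $a$ to block $i$ means to choose a unit vector $v\perp V_i$, define $A_iv=a$, and add $v$ to $V_i$. We only append columns with
$$a\notin\mathcal R_i\qquad\text{and}\qquad a\perp Z_i.\tag{6.2}$$
The first condition preserves injectivity. By the second, all later columns are orthogonal to the current $Z_i$. So at any moment the final matrix $A_i$ satisfies
$$A_ix=\hat A_ix\ \ (x\in V_i),\qquad A_i^Tz=\hat A_i^Tz\ \ (z\in Z_i).\tag{6.3}$$

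A *fresh* vector is a unit vector of $\Re^l$ orthogonal to all earlier fresh vectors and to the current $Z_1,\dots,Z_m$. We count $e_0$ as the first fresh vector. After each operation below, every $\mathcal R_i$ lies in the span of $Z_i$ and the fresh vectors chosen so far. A new fresh vector is therefore also orthogonal to every $\mathcal R_i$.

A call to block $i$ is answered by the following rules.

(R0) If the call contains a vector $x\in\Re^n\setminus V_i$, first append a fresh vector $\xi$. Choose $v$ along the component of $x$ orthogonal to $V_i$, so that afterwards $x\in V_i$.

(R1) For the product $A_ix$, return $\hat A_ix$.

(R2) For the product $A_i^Tz$, suppose first that $z\notin Z_i$. Let $\zeta$ be the normalized component of $z$ orthogonal to $Z_i$. Take a fresh vector $\xi$ that is also orthogonal to $z$, append $\xi+\delta\zeta$, and then add $z$ to $Z_i$. Now $z\in Z_i$ in all cases. Return $\hat A_i^Tz$.

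(R3) For a subproblem call, return the minimizer $\bar x$ of $\|\hat A_ix-z\|_H$ over $V_i$. Add $H(\hat A_i\bar x-z)$ to $Z_i$.

(R4) For an inverse call, return the unique $\bar x\in V_i$ with $\hat A_i^TH\hat A_i\bar x=x$. Add $H\hat A_i\bar x$ to $Z_i$.

The columns in (R0) and (R2) satisfy (6.2).

**Lemma 6.1.** *(a) All answers are correct for the final matrices.*

*(b) The subspace $W_i=Z_i\cap\mathcal R_i^\perp$ can gain new elements only when a solve is addressed to block $i$.*

**Proof.** (a) For (R1) and (R2) this is (6.3). For (R3), (6.3) gives
$$A_i^TH(A_i\bar x-z)=\hat A_i^TH(\hat A_i\bar x-z)=0,$$
so $\bar x$ is the minimizer over $\Re^n$. For (R4), it gives $A_i^THA_i\bar x=\hat A_i^TH\hat A_i\bar x=x$.

(b) Appending a column cannot enlarge $W_i$. Apart from solves, only (R2) enlarges $Z_i$. After (R2), an element of $Z_i$ has the form $z_0+\gamma\zeta$, with $z_0$ in the old $Z_i$. Its inner product with the new column $\xi+\delta\zeta$ is $\gamma\delta$. If it belongs to the new $W_i$, then $\gamma=0$, and it belongs to the old $W_i$. $\square$

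### 6.2 Inserting the links

Round 1 begins when the method starts. During round $\nu$ we count the solves addressed to blocks of $I_{g(\nu)}$. When the $(\lfloor w/2\rfloor+1)$-th such solve is requested, we close the round before answering it. That solve is then answered as the first event of round $\nu+1$.

Round $\nu$ is closed as follows. At least $p$ blocks of $I_{g(\nu)}$ have had no solve answered during the round, and we choose $S_\nu$ among them. If $\nu<N$, we take fresh vectors $e_\nu$ and $f_\nu$. This determines the vectors $a_{\nu,i}$ of Section 5.

Let $i\in S_\nu$. No solve has been answered at block $i$ since $e_{\nu-1}$ was chosen. By Lemma 6.1(b), $W_i$ is contained in the subspace $Z_i$ of that moment. Thus $W_i$ is orthogonal to $e_{\nu-1}$ and to all later fresh vectors, and
$$a_{\nu,i}\in W_i^\perp=Z_i^\perp+\mathcal R_i .$$
Write $a_{\nu,i}=a'+a''$ with $a'\perp Z_i$ and $a''\in\mathcal R_i$. If $a'\notin\mathcal R_i$, we append $a'$, which (6.2) permits. In either case the new range is $\mathcal R_i+\mathrm{span}\{a_{\nu,i}\}$.

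**Lemma 6.2.** *Under (6.1), round $N$ is not closed while the method runs.*

**Proof.** Suppose that all $N$ rounds are closed. Charge to round $\nu$ the $\lfloor w/2\rfloor+1\ge(w+1)/2$ solves counted for it, including the closing one. Since $g(\nu)\ne g(\nu+1)$, no solve is charged twice. All solves charged to round $\nu$ precede those charged to round $\nu+1$.

Consider the $N/2$ pairs of rounds $(2j-1,2j)$. Since $L$ is even, $g(2j)=g(2j-1)-1$. Suppose that each round of a pair has a charged solve belonging to a sweep. The later of these two solves has the smaller block index, so it belongs to a strictly later sweep. Hence there are at most $t-1$ such pairs.

Every other pair contains a round whose charged solves are all extra solves. There are at most $2Q/(w+1)$ such rounds. Thus $N/2\le t-1+2Q/(w+1)$, contrary to (6.1). $\square$

When the method returns $\hat x$, we complete the matrices in three steps.

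1. Apply (R0) to every $\hat x_i$.
2. Close the remaining rounds one after another, as above.
3. Append fresh vectors until $V_i=\Re^n$ for every $i$.

The dimensions suffice for this. Before the third step, a block has received at most one column per call, one per link and one for $\hat x_i$, hence at most $n$ columns. Altogether we choose at most $2N+mn$ fresh vectors and add at most $C$ vectors to the spaces $Z_i$. The final matrices have full column rank, and by Lemma 6.1(a) the method returns $\hat x$ on them.

### 6.3 The error of the output

It remains to check that the auxiliary columns have little effect on the estimates of Lemma 5.1.

**Theorem 6.3.** *Let $w\ge1$, let $L,N\ge2$ be even with $Lw\le m$, and assume (6.1). For every $(t,Q)$-method there is a problem in $\mathcal C(m,D)$, with $\theta_i=0$ and $\mathcal X_i=\Re^n$, on which its output satisfies*
$$\|A\hat x-b\|\ge\frac{0.9\,D}{\sqrt{NB}},$$
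*where $B$ is defined in (5.2).*

**Proof.** Let $E$ be the span of all $e_\nu$ and $f_\nu$. Let $J$ be the span of all columns appended in (R0), in (R2) or in the third step of the completion. These are at most $mn$ vectors $\xi_j+\delta\zeta_j$, where $\|\zeta_j\|\le1$ and the $\xi_j$ are orthonormal and orthogonal to $E$.

Let $v=\sum_j\gamma_j(\xi_j+\delta\zeta_j)\in J$. Then $\|\delta\sum_j\gamma_j\zeta_j\|\le\frac\varepsilon2\|\gamma\|$, and so $\|v\|\ge\frac12\|\gamma\|$. Consequently, for all $y\in E$ and $v\in J$,
$$|y^Tv|\le\varepsilon\|y\|\|v\|,\qquad\|y+v\|^2\ge(1-\varepsilon)(\|y\|^2+\|v\|^2).\tag{6.4}$$

We first show that the problem belongs to $\mathcal C(m,D)$. By construction,
$$Y_i\subseteq\mathrm{range}(A_i)\subseteq Y_i+J .$$
So there are vectors $x_i^*$ with $A_ix_i^*=\rho y_i$, and $Ax^*=\rho e_0=b$. For $y\in Y_i$ and $v\in J$, (6.4) and the Cauchy–Schwarz inequality give
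$$|s_i^T(y+v)|\le\|\bar P_is_i\|\|y\|+\varepsilon\|s_i\|\|v\|\le\Big(\frac{\|\bar P_is_i\|^2+\varepsilon^2\|s_i\|^2}{1-\varepsilon}\Big)^{1/2}\|y+v\| .$$
The factor in front of $\|y+v\|$ therefore bounds $\|P_is_i\|$. We have $\varepsilon\le1/60$ and $2mN^2\varepsilon^2\le1/150\le B/300$. Hence Lemma 5.1(b) yields
$$\Delta(x^*)^2\le\rho^2\sum_{i=1}^m\|P_is_i\|^2\le\rho^2\,\frac{B+2mN^2\varepsilon^2}{1-\varepsilon}\le\frac{\rho^2B}{0.9}=D^2.\tag{6.5}$$

We now estimate the residual. By Lemma 6.2, the vectors $A_i\hat x_i$ were fixed before round $N$ was closed. Thus $A\hat x=y+v$, where $v\in J$ and $y$ lies in the span of the $a_{\nu,i}$ with $\nu<N$. By (6.4) and Lemma 5.1(a),
$$\|A\hat x-b\|^2\ge(1-\varepsilon)\|y-\rho e_0\|^2\ge\frac{0.9\rho^2}N=\frac{0.81D^2}{NB}.\qquad\square$$

## 7 The optimal worst-case complexity

We can now match the bounds of Sections 4 and 6.

**Theorem 7.1.** *Let $D,R>0$, let $m\ge3$, $t\ge1$ and $0\le Q\le mt$ be integers, and let $\Phi$ be given by (1.3). The optimal worst-case error of $(t,Q)$-methods on $\mathcal C(m,D)$ satisfies*
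$$\frac1{40}\,\Phi\,\frac{DR}t\ \le\ \mathcal E(m,t,Q)\ \le\ \sqrt2\,\Phi\,\frac{DR}t .$$
*The lower bound already holds for consistent linear systems. The upper bound is attained by Algorithm A or Algorithm B.*

**Proof.** For the upper bound, let $j=\lfloor Q/m\rfloor+1$ and $q=\lceil t/j\rceil$. Then $\lceil t/q\rceil\le j$, so Algorithm A makes at most $(m-2)(j-1)\le Q$ inverse calls. We have $q\le t$, and $q\le\lceil mt/Q\rceil\le2mt/Q$ if $Q>0$. Theorem 4.1 thus covers the first and third entries of (1.3). Theorem 4.3 covers the second.

For the lower bound, put $\phi=\Phi^2$. Then
$$1\le\phi\le t,\qquad\phi^2\le m,\qquad\phi Q\le mt .$$
We choose
$$L=2\lceil\phi/2\rceil,\qquad w=\lfloor m/L\rfloor,\qquad N=10t .$$
Then $\phi\le L\le2\phi$. Also $L\le m$: either $L=2$, or $m>4$ and $L\le2\sqrt m\le m$. Hence $w\ge1$, and
$$w\ge\frac m{2L}\ge\frac m{4\phi}\ge\frac\phi4,\qquad\frac{4Q}{w+1}\le\frac{4QL}m\le\frac{8\phi Q}m\le8t .$$
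So (6.1) holds, and
$$B\le2+\frac{20t}\phi+\frac{10\pi^2t}\phi\le\frac{121\,t}\phi .$$
Since $\theta=0$ in Theorem 6.3, we conclude that
$$\mathrm{err}_R(\hat x)=R\|A\hat x-b\|\ge\frac{0.9}{\sqrt{1210}}\,\Phi\,\frac{DR}t\ge\frac1{40}\,\Phi\,\frac{DR}t.\qquad\square$$

**Corollary 7.2.** *The following hold for $(t,Q)$-methods on $\mathcal C(m,D)$.*

*(a) Let $K=DR/\epsilon\ge1$. With $Q=0$, the number of sweeps necessary and sufficient for error $\epsilon$ is $\Theta(\min\{K^2,m^{1/4}K\})$.*

*(b) If $Q\le\sqrt m\,t$, then $\mathcal E(m,t,Q)$ is within an absolute constant factor of $\mathcal E(m,t,0)$.*

*(c) Let $c\ge1$ and $\min\{t,\sqrt m\}>(40c)^2$. A method with worst-case error at most $cDR/t$ must have $Q\ge mt/(40c)^2$.*

**Proof.** For $Q=0$ we have $\Phi/t=\min\{t^{-1/2},m^{1/4}/t\}$, which gives (a). In (b), the third entry of (1.3) is at least the second. In (c) we may assume $Q\le mt$. Then $\Phi\le40c$, while the first two entries of (1.3) exceed $40c$. So $Q>0$ and $\sqrt{mt/Q}\le40c$. $\square$

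**Remark 7.3.** The lower bound applies to any output, so it covers last iterates as well as weighted averages. Moreover, the sum in (6.5) includes $i=1$. Multiplied by $\rho^2$, it is the squared norm of $x^*$ induced by the block symmetric Gauss–Seidel matrix of $A^TA$. With the initial error measured in that norm, the bound therefore also limits deterministic accelerations of forward block Gauss–Seidel sweeps for least squares problems.

## 8 Conclusions

We have determined, up to absolute constants, how sweeps can be traded against block inverses when the initial distance is measured in the metric of the Gaussian back substitution. For $t\ge m$, the worst-case error is of order $DR/t$ with the Gaussian back substitution. It is of order $\sqrt m\,DR/t$ with the backward substitution of [7], using a scalar penalty and the best constant step in $(0,1]$. The best inverse-free method achieves $m^{1/4}DR/t$. A proximal term of weight about $\sqrt m/2$ attains this order, and delaying the Gaussian back substitution attains the rest of the trade-off.

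The lower bound concerns deterministic methods that access the matrices as in Section 2.3. Its examples have dimensions that grow with the number of calls, and their condition numbers are not controlled. It does not cover randomized methods, or classes of well-conditioned matrices for which a few products approximate an inverse.
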